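# Worst-Case Tilt Accuracy of Nonlinear Observers for Landmark-Inertial Simultaneous Localization and Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately roll and pitch can be estimated in landmark-inertial Simultaneous Localization and Mapping (SLAM) under small bounded sensor errors. Recent almost globally convergent observers combine a copy of the dynamics with an innovation that makes the group error autonomous. We show that every observer of this form, whatever its gains, nonlinearities or auxiliary states, has a worst-case asymptotic tilt error of at least $\beta\sqrt{\rho/\|g\|}$. Here $\beta$ bounds the gyro error, and the body stays within distance $\rho$ of the landmark centroid with acceleration at most $\|g\|$. The bound holds with a constant gyro bias and otherwise exact measurements, although zero error is then achievable. For a permanently visible, nondegenerate map of radius at most $\rho$, we determine the best worst-case error up to absolute constants, both for this class and for arbitrary causal estimators. Explicit observers of linear complexity attain both orders.

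## I. Introduction

A navigation algorithm must recover from a poor initialization and remain accurate when its sensors are imperfect. Geometric observers have been successful at the first task, largely because their error dynamics can be made independent of the trajectory [2]–[4].

For SLAM with an Inertial Measurement Unit (IMU) and relative landmark positions, Boughellaba, Berkane and Tayebi [1] obtained almost global asymptotic stability (AGAS) with constant gains on $SE_{3+n}(3)$. Saha et al. achieved AGAS without the auxiliary gravity state [5] and later added intermittent position fixes [6]. A Riccati-based extension of [1] that also handles bearings is given in [7].

The convergence theorems of [1], [5], [7] assume an exact IMU. Since the poles in [1] can be placed arbitrarily, one might hope to reject gyro errors through higher gains, more landmarks or a better innovation. Gyro biases are known to break the group-affine structure of inertial navigation [8], which has motivated other symmetries [9]. This does not say how much accuracy is lost by keeping the structure. The closest quantitative works concern attitude filters: [10] studies their input-to-state stability under gyro disturbances, and [11] identifies nonminimum-phase zeros caused by a lever arm. We know of no lower bound that covers all innovations for landmark-inertial SLAM.

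In the present paper, we give such a bound and show that it is tight. Let $\beta$, $\alpha$ and $\varepsilon$ bound the gyro, accelerometer and landmark errors. Let $\rho$ bound the distance to the landmark centroid, let $d\le\rho$ be the size of the map, and put

$$\gamma:=\|g\|,\qquad b:=\beta\sqrt{\rho/\gamma},\qquad m:=(\beta^2\varepsilon/\gamma)^{1/3}.$$

For accelerations up to $\gamma$, a nondegenerate map and small errors, Theorem 2 gives the following optimal worst-case tilt errors, up to absolute constants.

| Class | Optimal error |
|---|---|
| Observer of [1], best gains | $b+m+\alpha/\gamma$ |
| Copy of the dynamics plus any innovation with autonomous error | $b+m+\alpha/\gamma$ |
| All causal estimators | $\min\{b+m,\ \varepsilon/d\}+\alpha/\gamma$ |

Thus no redesign of the innovation that keeps the error autonomous improves on a well-tuned observer of [1] by more than a constant factor. Yet this whole class loses an unbounded factor as the landmark sensor and the accelerometer become precise. We remove the loss by changing the prediction step.

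Several ingredients are classical. The main example uses a rectification effect akin to sculling [12], and the two-point argument comes from optimal recovery [13]. The exponent in $m$ is that of noisy differentiation [14], and the modified observer uses the TRIAD frame [15].

## II. Preliminaries

We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$ and $\mathbb S^2$ for the unit sphere. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, and $[x]_\times y=x\times y$. The rotation by $\theta$ about a unit vector $u$ is $\mathcal R(\theta,u)$. Convolution on $[0,\infty)$ is denoted by $*$, and every $\limsup$ is taken as $t\to\infty$.

As in [1], $\mathcal M(R,x_1,\dots,x_{3+n})\in SE_{3+n}(3)$ is the matrix with block rows $[R\ \ x_1\cdots x_{3+n}]$ and $[0\ \ I_{3+n}]$. The inertial axes are chosen so that $g=\gamma e_3$.

## III. Problem Statement

Consider a rigid body and $n\ge3$ static landmarks,

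$$\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,\qquad \dot p_i=0, \tag{1}$$

with the following measurements available at all times:

$$\omega_m=\omega+n_\omega,\qquad a_m=a+n_a,\qquad y_i=R^\top(p-p_i)+n_i. \tag{2}$$

All inputs and errors are continuous. Let $c$ be the centroid of the landmarks. A *scenario*, that is, a solution of (1)–(2), is *admissible* if the following hold for all $t\ge0$ and all $i$.

1. $\|p-c\|\le\rho$ and $\|\dot v\|\le\gamma$.
2. $\|p_i-c\|\le d$, $\|p_2-p_1\|\ge d$, and $p_3$ is at distance at least $d$ from the line $p_1p_2$.
3. $\|n_\omega\|\le\beta$, $\|n_a\|\le\alpha$ and $\|n_i\|\le\varepsilon$.

We assume $0<d\le\rho$ throughout. The Taylor expansion of $p(t+\tau)-p(t-\tau)$ gives $\|v(t)\|\le\rho/\tau+\gamma\tau/2$ for $t\ge\tau$. Hence

$$\bar v:=\limsup\|v\|\le\sqrt{2\rho\gamma}. \tag{3}$$

The *tilt error* $\vartheta(t)$ of an estimate $\hat R$ is the angle between $\hat R^\top g$ and $R^\top g$. It is unaffected by the unobservable yaw and translation.

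In the spirit of almost global input-to-state stability [16], the *worst-case error* of an observer is the infimum of those $\delta$ such that, in every admissible scenario, $\limsup\vartheta\le\delta$ for almost every initial observer state. For a class $\mathcal K$ of observers, $J_{\mathcal K}$ denotes the infimum of the worst-case error over $\mathcal K$. Observers are deterministic and are assumed to have unique solutions on $[0,\infty)$ in the scenarios considered.

The structure used in [1] is a copy of (1) plus an innovation $\Delta$ with components $(\sigma,\Delta_p,\Delta_v,\Delta_g,\Delta_i)$:

$$\begin{aligned}
\dot{\hat R}&=\hat R[\omega_m]_\times+[\sigma]_\times\hat R, &\quad \dot{\hat p}&=\hat v+\sigma\times\hat p+\Delta_p,\\
\dot{\hat v}&=\hat g+\hat Ra_m+\sigma\times\hat v+\Delta_v, & \dot{\hat g}&=\sigma\times\hat g+\Delta_g,\\
\dot{\hat p}_i&=\sigma\times\hat p_i+\Delta_i.
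\end{aligned} \tag{4}$$

Its residuals are $z_i:=\hat Ry_i-\hat p+\hat p_i$. Put $X=\mathcal M(R,p,v,g,p_1,\dots,p_n)$, define $\hat X$ likewise, and let $E=X\hat X^{-1}$. With exact measurements, $\dot E=EH-HE-E\Delta$ for a constant matrix $H$ [1]. We compare four classes.

- **Constant gains, $\mathcal C$.** These are the observers of [1]. Here $\sigma=k^R\,\hat g\times g$ with $k^R>0$, and the other components are constant scalar combinations of the $z_j$. The matrix $A-LC$ of [1], which governs the relative-position, velocity and gravity errors, is Hurwitz.
- **Autonomous error, $\mathcal A$.** In (4), $\Delta$ and the derivative of an auxiliary state $\xi$, with $\xi(0)$ fixed, are arbitrary functions of $(t,\hat X,\xi,\omega_m,a_m,y)$. With exact measurements, $(\dot E,\dot\xi)$ must depend only on $(t,E,\xi)$, for all states and inputs.
- **Translation-blind, $\mathcal B$.** In (4), $\Delta(t)$ is any function of $t$ and of the histories of $z_i,\hat g,\hat R,\hat p_i,\omega_m$ on $[0,t]$. The position and velocity estimates enter only through the residuals.
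- **Unrestricted, $\mathcal U$.** The estimate $\hat R(t)$ is any function of the past measurements and of an initial state, if there is one.

Our objective is to determine $J$ for each class.

## IV. Limits of the Observer Structure

**Lemma 1.** $\mathcal C\subset\mathcal A\subset\mathcal B\subset\mathcal U$.

*Proof.* With exact measurements, $z_i$ and $\hat g$ are functions of $E$, so $\mathcal C\subset\mathcal A$. For an observer in $\mathcal A$, the error equation shows that $(\Delta,\dot\xi)$ is determined by $(t,E,\xi)$. Any arguments $(\hat X,\omega_m,a_m,y)$ are consistent with exact measurements of the state $R=\hat R$, $p=\hat p$, $v=\hat v$, $p_i=\hat p_i-z_i$. For this state,

$$E=\mathcal M(I_3,0,0,g-\hat g,-z_1,\dots,-z_n).$$

Hence $(\Delta,\dot\xi)$ depends only on $(t,z,\hat g,\xi)$, which gives $\mathcal A\subset\mathcal B$. The last inclusion is immediate. ∎

The observer of [5] belongs to $\mathcal A$, since including $g-\hat g$ in $\Delta_v$ makes $\hat g$ inert. The class $\mathcal B$ also allows gains that depend on the estimated map, and Riccati gains whose coefficients depend only on $t$ and $\omega_m$.

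Let $\dot Q=Q[\omega_m]_\times$ with $Q(0)=I_3$, and put $S:=\hat RQ^\top$, so that $\dot S=[\sigma]_\times S$. The next lemma says that a translation performed in the frame $Q$ has no effect on the attitude estimate.

**Lemma 2.** Let two sets of measurements $(\omega_m,a_m,y)$ and $(\omega_m,a'_m,y')$ satisfy

$$Q(y_i'-y_i)=f\quad\text{for all }i,\qquad Q(a_m'-a_m)=\ddot f, \tag{5}$$

for some $C^2$ curve $f$. For any observer in $\mathcal B$, the substitution $\hat p'=\hat p+Sf$, $\hat v'=\hat v+S\dot f$, with all other states unchanged, maps solutions for the first set to solutions for the second.

*Proof.* One has $z_i'=z_i+Sf-Sf=z_i$. All arguments of $\Delta$ are therefore unchanged, and so is $\Delta$. Moreover,

$$\tfrac{d}{dt}(Sf)=\sigma\times Sf+S\dot f,\qquad \tfrac{d}{dt}(S\dot f)=\sigma\times S\dot f+\hat R(a_m'-a_m).$$

Adding these identities to (4) proves the claim. ∎

With an exact gyro, this invariance is a symmetry of the physical problem. With a biased gyro, it identifies motions that have different tilts.

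**Theorem 1.** Fix any map and any $r,\nu>0$ with $\beta r\nu\le\gamma$. There are two scenarios with rotated copies of this map, the same constant gyro bias of norm $\beta$, and $n_a=n_i=0$, in which the body circles the centroid at radius $r$ and speed $r\nu$. For every observer in $\mathcal B$, at least one of them gives

$$\limsup\vartheta\ge\arcsin(\beta r\nu/\gamma)$$

on a set of initial states that is not of measure zero.

*Proof.* Let $p_i^0$ be the map, translated to have centroid $0$. Define

$$\varphi=\arcsin(\beta r\nu/\gamma),\qquad g_\pm=\gamma(\cos\varphi\,e_3\mp\sin\varphi\,e_1),\qquad P(t)=\mathcal R(\nu t,e_1).$$

Choose $U_\pm\in SO(3)$ with $U_\pm^\top g=g_\pm$, and take

$$R^\pm=U_\pm P,\qquad p^\pm=\pm rU_\pm Pe_2,\qquad p_i^\pm=U_\pm p_i^0,\qquad n_\omega=\beta e_2.$$

The measurements are

$$\omega_m=\nu e_1+\beta e_2,\qquad y_i^\pm=\pm re_2-P^\top p_i^0,\qquad a_m^\pm=\mp r\nu^2e_2-P^\top g_\pm.$$

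Let $f=2rQe_2$, so that $Q(y_i^+-y_i^-)=f$. Since $g_+-g_-=-2\beta r\nu e_1$ and $P^\top e_1=e_1$,

$$Q^\top\ddot f=2r[\omega_m]_\times^2e_2=2r(\beta\nu e_1-\nu^2e_2)=a_m^+-a_m^-.$$

Thus (5) holds. Lemma 2 pairs the initial states of the two scenarios by a diffeomorphism, and paired solutions have the same $\hat R(t)$.

The vectors $(R^\pm)^\top g=P^\top g_\pm$ make an angle $2\varphi$, so paired solutions satisfy $\vartheta^++\vartheta^-\ge2\varphi$ at all times. One member of every pair therefore has $\limsup\vartheta\ge\varphi$. The two sets of such initial states cannot both have measure zero. ∎

**Remark 1.** Theorem 1 covers integral action and any other dynamic extension driven by the residuals. Conventional bias compensation lies outside $\mathcal B$, because subtracting an estimate $\hat n_\omega$ from $\omega_m$ introduces the term $(\hat R\hat n_\omega)\times\hat p$ into $\Delta_p$. The theorem shows that leaving $\mathcal B$ is necessary even for approximate bias rejection below this floor.

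## V. Observer Design

We first tune the observer of [1]. For $\lambda>0$ and $\bar z=\frac1n\sum_jz_j$, choose

$$\begin{gathered}
\Delta_p=3\lambda\bar z,\qquad \Delta_v=3\lambda^2\bar z,\qquad \Delta_g=\lambda^3\bar z,\\
\Delta_i=-\lambda(z_i-\bar z),\qquad \sigma=\lambda\gamma^{-2}\,\hat g\times g.
\end{gathered} \tag{6}$$

The mean error has characteristic polynomial $(s+\lambda)^3$, and deviations from the mean decay at rate $\lambda$. Hence (6) belongs to $\mathcal C$. One evaluation costs $O(n)$ operations.

Let $\Psi(\delta)=\arcsin\delta$ for $0\le\delta<1/\sqrt2$ and $\Psi(\delta)=\pi$ otherwise. Note that $\Psi(\delta)\le5\delta$.

**Lemma 3.** In every admissible scenario and for almost every initial state, the observer (4), (6) satisfies

$$\limsup\vartheta\le\Psi\!\left(\frac{4\beta}{\lambda}+\frac{\beta\bar v+\beta\rho\lambda+\varepsilon\lambda^2+\alpha}{\gamma}\right). \tag{7}$$

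*Proof.* See Appendix A. ∎

To go below the floor of Theorem 1, we take the prediction frame from the landmarks. Let $N(y)\in SO(3)$ be the frame obtained by applying the Gram–Schmidt process to $(y_1-y_2,\ y_1-y_3)$ and appending the cross product.

The *modified observer* runs (4), (6) with $\lambda=\sqrt{\gamma/\rho}$ on the data $(0,N^\top a_m,N^\top y_i)$ in place of $(\omega_m,a_m,y_i)$. If $\check R$ is its rotation state, it reports $\hat R=\check RN^\top$ and leaves the other estimates unchanged. It has no additional state and still costs $O(n)$ operations. It is not of the form (4), since $\hat R$ depends directly on $y$.

**Lemma 4.** Let $\varepsilon\le d/50$. The worst-case error of the modified observer is at most

$$\Psi(33\varepsilon/d+\alpha/\gamma)+9\varepsilon/d.$$

With exact landmark and accelerometer measurements, its group error obeys the same equation as that of (4), (6), so the AGAS result of [1] applies to it.

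*Proof.* Let $N_0$ be the frame built in the same way from $(p_2-p_1,\ p_3-p_1)$. The frame $RN$ is built from these two vectors, each perturbed by at most $2\varepsilon$. We use the Dunkl–Williams inequality

$$\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x\|+\|x'\|}.$$

The first column moves by at most $2.1\varepsilon/d$, and so does the orthogonal projector onto it. Since $\|p_3-p_1\|\le2d$, the component of the second vector orthogonal to that column moves by at most $6.2\varepsilon$. This component has length at least $d$. Hence the second column moves by at most $6.7\varepsilon/d$ and the third by at most $8.8\varepsilon/d$. The induced norm of a difference of rotations is its Frobenius norm divided by $\sqrt2$, so

$$\|RN-N_0\|\le8\varepsilon/d. \tag{8}$$

The transformed data are thus measurements of a virtual body with position $p(t)$ and constant attitude $N_0$. Its gyro error is zero. Since $\|p-p_i\|\le2\rho$ and $\|\dot v-g\|\le2\gamma$, its landmark error is at most $17\rho\varepsilon/d$ and its accelerometer error is at most $\alpha+16\gamma\varepsilon/d$.

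Lemma 3 bounds the asymptotic virtual tilt error by $\Psi(33\varepsilon/d+\alpha/\gamma)$. By (8), the true tilt error exceeds the virtual one by at most $2\arcsin(4\varepsilon/d)\le9\varepsilon/d$. Finally, if $\varepsilon=0$, then $R\hat R^\top=N_0\check R^\top$, so the true and virtual group errors coincide. ∎

We can now state the main result.

**Theorem 2.** Suppose that $\beta>0$, $\varepsilon\le\rho$, and $b,\ m,\ \alpha/\gamma\le1$. The following statements hold for every $n\ge3$.

i) With $\Phi_1=b+m+\alpha/\gamma$,
$$\Phi_1/5\le J_{\mathcal B}\le J_{\mathcal A}\le J_{\mathcal C}\le35\,\Phi_1.$$
The upper bound is achieved by (6) with $\lambda=\beta/\max\{b,m\}$.

ii) With $\Phi_2=\min\{b+m,\varepsilon/d\}+\alpha/\gamma$,
$$\Phi_2/5\le J_{\mathcal U}\le175\,\Phi_2.$$
The upper bound is achieved by that tuning or by the modified observer.

iii) If $\varepsilon=\alpha=0$ and $b\le2/5$, then $J_{\mathcal U}=0$, whereas
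$$\arcsin b\le J_{\mathcal B}\le\arcsin(b+b^2).$$

*Proof.* See Appendix B. ∎

Statement iii) shows that the circular motion of Theorem 1 is extremal for $\mathcal B$ to first order, including the constant. Statements i) and ii) show that the tuned observer of [1] is optimal among all estimators, up to a constant factor, whenever $\varepsilon/d\ge b$. For precise landmarks ($m\le b$), the tuning places the poles at $-\sqrt{\gamma/\rho}$, whose magnitude is the frequency of a pendulum of length $\rho$.

The lower bound $b$ uses an acceleration of size $\gamma$. For constant gains, a floor of the same order is already present in the linearization at rest.

**Proposition 1.** Let the body be at rest at distance $r>0$ from $c$, with $n_a=n_i=0$. Take any observer in $\mathcal C$, and let $G(s)$ be the transfer matrix from $n_\omega$ to $(\hat R^\top g-R^\top g)/\gamma$, linearized at zero error. Then

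$$\|G\|_\infty\ge\sqrt{r/(2\gamma)}$$

for the given map or for its point reflection through $c$. If the gains are invariant under relabeling of the landmarks, this holds for every map.

*Proof.* See Appendix C. ∎

## VI. Numerical Example

We evaluate the bounds for $\gamma=9.81\ \mathrm{m/s^2}$, $\rho=100$ m, $d=50$ m, $\beta=0.01$ rad/s, $\varepsilon=1$ cm and $\alpha=0$. Then $b\approx0.032$ and $m\approx0.005$.

Every observer in $\mathcal B$ has a worst-case error above $1.8^\circ$, however many landmarks it uses. The tuning of Theorem 2 gives $\lambda\approx0.31\ \mathrm{s^{-1}}$, for which (7) guarantees less than $12^\circ$. The modified observer guarantees less than $0.5^\circ$.

## VII. Conclusions

For permanently visible, nondegenerate maps, accelerations up to $\|g\|$ and small bounded sensor errors, we determined the best worst-case tilt accuracy up to absolute constants. The observer of [1], suitably tuned, is optimal in this sense among all translation-blind innovations, including those with autonomous error. All of them share an error floor that exact landmarks do not remove, and a change of prediction frame removes it at linear cost. The exact constants for $\mathcal A$ and $\mathcal C$, and the corresponding limits under stochastic noise, remain open.

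## Appendix A: Proof of Lemma 3

We first treat the reduced attitude, using an area argument of the kind introduced in [17].

**Lemma 5.** Consider $\dot u=\kappa(I_3-uu^\top)x(t)$ on $\mathbb S^2$, with $\kappa>0$ and $x$ continuous. Let $\zeta(t)\in\mathbb S^2$ be $C^1$ with $\|\dot\zeta\|\le\beta$, and suppose that $\limsup\|x-\zeta\|+\beta/\kappa\le\delta$. Then, for almost every $u(0)$, the angle $\vartheta$ between $u$ and $\zeta$ satisfies $\limsup\vartheta\le\Psi(\delta)$.

*Proof.* We may assume $\delta<1/\sqrt2$. Fix $\delta'\in(\delta,1/\sqrt2)$ and $t_0$ such that $\|x-\zeta\|+\beta/\kappa\le\delta'$ for $t\ge t_0$. Since $\dot\zeta\perp\zeta$,

$$\tfrac{d}{dt}\cos\vartheta\ge\kappa\sin\vartheta\,(\sin\vartheta-\delta'),\qquad t\ge t_0.$$

Consequently, either $\limsup\vartheta\le\arcsin\delta'$, or $\vartheta\ge\pi-\arcsin\delta'$ for all $t\ge t_0$. Along solutions of the second kind, the divergence of the vector field on $\mathbb S^2$ is

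$$-2\kappa u^\top x\ge2\kappa\big(\sqrt{1-\delta'^2}-\delta'\big)>0.$$

The flow expands the area of the closed set of these solutions exponentially. Since the sphere has finite area, the set has measure zero. Let $\delta'$ decrease to $\delta$ along a sequence. ∎

Let $\hat c$ be the mean of the $\hat p_i$, and put $(x_1,x_2,x_3)=(S^\top(\hat p-\hat c),S^\top\hat v,S^\top\hat g)$. With $Y=\frac1n\sum_iQy_i$, equations (4) and (6) give

$$\begin{aligned}
\dot x_1&=x_2+3\lambda(Y-x_1),\\
\dot x_2&=x_3+Qa_m+3\lambda^2(Y-x_1),\\
\dot x_3&=\lambda^3(Y-x_1).
\end{aligned}$$

These equations do not involve $\sigma$. Let $h(t)=\frac12\lambda^3t^2e^{-\lambda t}$. Then

$$x_3=\ddot h*Y-h*(Qa_m)+o(1).$$

Put $\Theta=QR^\top$, $w=Qn_\omega$, $q=p-c$ and $\bar n=\frac1n\sum_in_i$. Then $\dot\Theta=[w]_\times\Theta$, $Y=\Theta q+Q\bar n$ and $Qa_m=\Theta(\dot v-g)+Qn_a$. Integrating by parts twice, with $h(0)=\dot h(0)=0$, cancels the term in $\dot v$ and yields

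$$x_3=h*(\Theta g)+h*(w\times\Theta v)+\dot h*(w\times\Theta q)+\ddot h*(Q\bar n)-h*(Qn_a)+o(1). \tag{9}$$

The kernel is nonnegative, with $\int h=1$ and $\int th=3/\lambda$. Evaluating the extrema of $h$ and $\dot h$ gives $\int|\dot h|=4e^{-2}\lambda\le\lambda$ and $\int|\ddot h|<0.63\lambda^2$. Since $\Theta g$ is $\beta\gamma$-Lipschitz,

$$\limsup\|x_3-\Theta g\|\le3\beta\gamma/\lambda+\beta\bar v+\beta\rho\lambda+\varepsilon\lambda^2+\alpha.$$

Now let $u=S^\top g/\gamma$ and $\zeta=\Theta g/\gamma$. Their angle is the tilt error, and $\|\dot\zeta\|\le\beta$. For $\sigma=\kappa\gamma^{-2}\hat g\times g$, one has

$$\dot u=\kappa(I_3-uu^\top)x_3/\gamma. \tag{10}$$

Parameterize the initial state by $\hat R(0)$ and the body-frame vectors $\hat R(0)^\top\hat p(0)$, $\hat R(0)^\top\hat v(0)$, and so on. The signal $x_3$ depends only on these vectors, whereas $u(0)=\hat R(0)^\top g/\gamma$. Lemma 5 with $\kappa=\lambda$ and Fubini's theorem give (7). ∎

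## Appendix B: Proof of Theorem 2

Fix an admissible map $p_i^0$ with centroid $0$. One exists for each $n\ge3$: take an equilateral triangle of circumradius $d$ and further points of the ball of radius $d$ with zero sum.

**Lemma 6.** Under the assumptions of Theorem 2, $J_{\mathcal U}\ge\alpha/\gamma$ and $J_{\mathcal U}\ge\min\{b,\varepsilon/d\}$. If $m\ge b$, then also $J_{\mathcal U}\ge m/2$.

*Proof.* To prove $J_{\mathcal U}\ge\varphi$, it suffices to give two admissible scenarios with identical measurements whose vectors $R^\top g$ make an angle $2\varphi$ at arbitrarily large times.

For the first bound, let $\varphi=\arcsin(\alpha/\gamma)$ and take

$$R^\pm=\mathcal R(\pm\varphi,e_1),\qquad p=0,\qquad p_i^\pm=R^\pm p_i^0.$$

The exact gyro and landmark readings coincide. The reading $a_m=-\gamma\cos\varphi\,e_3$ has error $\alpha$ in both scenarios.

For the other bounds, let $\theta(t)$ be the periodic solution of $\ell\ddot\theta+\gamma\sin\theta=0$ with amplitude $\varphi\le1$. Keep the map $p_i^0$ and take, for some $r\in[0,\ell]$,

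$$R^\pm=\mathcal R(\pm\theta,e_1),\qquad p^\pm=\ell R^\pm e_3-(\ell-r)e_3.$$

The apparent accelerations

$$a^\pm=\mp(\ell\ddot\theta+\gamma\sin\theta)e_2-(\ell\dot\theta^2+\gamma\cos\theta)e_3$$

coincide. Conservation of energy gives $|\dot\theta|\le\varphi\sqrt{\gamma/\ell}$ and

$$\|\ddot p^\pm\|^2=\gamma^2\big(\sin^2\theta+4(\cos\theta-\cos\varphi)^2\big)\le\gamma^2,$$

where we used $\cos\varphi\ge1/2$. The common readings $\omega_m=0$ and $y_i=re_3-p_i^0$ have errors at most $\varphi\sqrt{\gamma/\ell}$ and $(\ell-r+d)\varphi$, respectively.

The choice $\ell=r=\rho$ and $\varphi=\min\{b,\varepsilon/d\}$ is therefore admissible, which proves the second bound.

If $m\ge b$, choose $r=0$, $\varphi=m/2$ and $\ell=\gamma\varphi^2/\beta^2$. The gyro error is at most $\beta$, and $\|p^\pm\|\le\ell\varphi=\varepsilon/8\le\rho$. The identity $m^3=b^2\varepsilon/\rho$ gives $m\le\varepsilon/\rho$, so $d\varphi\le\varepsilon/2$. The landmark error is thus at most $\varepsilon$, which proves the third bound. ∎

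*Lower bounds.* Considering the cases $m\ge b$ and $m<b$ in Lemma 6 gives

$$J_{\mathcal U}\ge\max\left\{\alpha/\gamma,\ \tfrac14\min\{b+m,\varepsilon/d\}\right\}\ge\Phi_2/5.$$

The scenarios of Theorem 1 with $r=\rho$ and $\nu=\sqrt{\gamma/\rho}$ are admissible, so $J_{\mathcal B}\ge\arcsin b\ge b$. Together with Lemma 6, this gives

$$J_{\mathcal B}\ge\max\{\alpha/\gamma,\ (b+m)/4\}\ge\Phi_1/5.$$

*Upper bounds in i) and ii).* Let $M=\max\{b,m\}$ and $\lambda=\beta/M$. By (3), the argument of $\Psi$ in (7) is at most

$$4M+\sqrt2\,b+\frac{b^2}{M}+\frac{m^3}{M^2}+\frac\alpha\gamma\le7\Phi_1.$$

With Lemma 1, this proves i). It also proves ii) when $b+m\le\varepsilon/d$.

Otherwise $\Phi_2=\varepsilon/d+\alpha/\gamma$. If $\varepsilon\le d/50$, Lemma 4 gives the claim. If $\varepsilon>d/50$, then $175\Phi_2>\pi$ and every observer satisfies the bound.

*Upper bound in iii).* Let $\varepsilon=\alpha=0$, so that $N=R^\top N_0$. Keep the translational innovations of (6). For $\mu,\kappa>0$, replace $\sigma$ by

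$$\sigma=\kappa\gamma^{-2}(\hat RN\xi)\times g,\qquad \dot\xi=\mu(N^\top\hat R^\top\hat g-\xi),\qquad \xi(0)=0.$$

This observer belongs to $\mathcal B$, because $N$ depends only on the differences

$$y_i-y_j=\hat R^\top(z_i-z_j-\hat p_i+\hat p_j).$$

Equation (9) remains valid. Let $F$ denote convolution with $\mu e^{-\mu t}$, so that $N_0\xi=F(\Theta^\top x_3)$. For any bounded $C^1$ signal $\psi$, integration by parts gives

$$\limsup\|F\dot\psi\|\le2\mu\limsup\|\psi\|. \tag{11}$$

We bound the asymptotic contributions of the three nonzero terms of (9) to $N_0\xi$.

The first term contributes $g$ up to an error of $3\beta\gamma/\lambda$.

For the second term, write $\|v\|^2=\frac{d}{dt}(q^\top v)-q^\top\dot v$. By (11), $\limsup F(\|v\|^2)\le\rho\gamma+2\mu\rho\bar v$. Since convolutions commute, the Cauchy–Schwarz inequality bounds this contribution by

$$\beta\limsup F(\|v\|)\le\beta\sqrt{\rho\gamma+2\mu\rho\bar v}.$$

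The third term is $\dot\psi$ with $\psi=h*(w\times\Theta q)$ and $\|\psi\|\le\beta\rho$. Since $\Theta^\top\dot\psi=\frac{d}{dt}(\Theta^\top\psi)-\dot\Theta^\top\psi$, it contributes at most $2\mu\beta\rho+\beta^2\rho$.

Altogether, uniformly over admissible scenarios,

$$\limsup\|N_0\xi-g\|/\gamma\le b+b^2+O(1/\lambda+\mu).$$

Equation (10) now holds with $\Theta N_0\xi$ in place of $x_3$. Apply Lemma 5 as in Appendix A, and let $\lambda,\kappa\to\infty$ and $\mu\to0$. Since $b+b^2<1/\sqrt2$, this gives $J_{\mathcal B}\le\arcsin(b+b^2)$. Finally, $J_{\mathcal U}=0$ follows from ii). ∎

## Appendix C: Proof of Proposition 1

Choose the body axes so that $R=I_3$. For an observer in $\mathcal C$, the variables $S^\top(\hat p-\hat p_i)$, $S^\top\hat v$ and $x_3=S^\top\hat g$ obey a linear time-invariant system with state matrix $(A-LC)\otimes I_3$. Up to transients,

$$x_3=\sum_iW_i(s)\,Qy_i-T(s)\,Qa_m,$$

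where $W_i$ and $T$ are stable scalar transfer functions.

If $Qy_i=c_i+f$ and $Qa_m=\ddot f-\eta$ for constant vectors $c_i,\eta$, this system has a solution with zero residuals and $x_3\equiv\eta$. Taking $f=0$, and then $f$ exponential, gives

$$W_i(0)=0,\qquad T(0)=1,\qquad \textstyle\sum_iW_i=s^2T.$$

Linearize with $Q\approx I_3+[\theta]_\times$ and $\dot\theta=n_\omega$. Let $\Pi=I_3-e_3e_3^\top$ and $\kappa=k^R\gamma^2$. From (10), for any vector $k$,

$$G(s)k=\frac1{\gamma s}\left[\frac{\kappa}{s+\kappa}\,\Pi\Big(k\times\Big(\sum_iW_i(s)(p-p_i)+T(s)g\Big)\Big)-k\times g\right].$$

The bracket vanishes at $s=0$, so $G$ is stable.

Let $\bar G$ be the average of $G$ over the map and its reflection. In $\bar G$, the vector $\sum_iW_i(p-p_i)+Tg$ is replaced by $T(s)(s^2q+g)$, where $q=p-c$. If the gains are invariant under relabeling, all $W_i$ coincide and $G=\bar G$.

Take $s_0$ in the closed right half-plane with $s_0^2=\pm\gamma/r$. For a unit vector $k$ with $k\times(g\pm\gamma q/r)=0$,

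$$\|\bar G(s_0)k\|=\sqrt{r/\gamma}\ \|k\times e_3\|.$$

If one of the vectors $g\pm\gamma q/r$ vanishes, choose that sign and $k=e_1$. Otherwise the two vectors are orthogonal, so one of them gives $\|k\times e_3\|\ge1/\sqrt2$. The maximum modulus principle yields $\|\bar G\|_\infty\ge\sqrt{r/(2\gamma)}$, and the triangle inequality transfers this bound to one of the two maps. ∎
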